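\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\LD}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\Ln}{\hat{\mathcal{L}}_n}
\newcommand{\w}{\bar{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}

\title{Sharp Generalization and Sample Reuse Guarantees\\ from Single-Sample Gradient Gaussian Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How long can gradient descent reuse a sample before its empirical gradients stop tracking the population gradients? We answer this question for non-convex losses in terms of the Gaussian width $\w$ of the set of gradients that a \emph{single} example can produce. No relation between the gradients of different examples is assumed. First, for bounded and possibly non-smooth losses, gradient methods with total step size $S$ have generalization gap $O(\w\sqrt{S/n}+1/\sqrt n)$ in any dimension. Second, for normalized smooth losses and $T\gtrsim\log^2 n$ steps, the worst-case deviation between empirical and population gradients is of order $\min\{1,\kappa\sqrt{\log(e+1/\kappa)}\}$, where $\kappa=\w\sqrt{T/n}$. Both rates are attained by gradient descent up to universal constants. A converse for every convex symmetric shape of gradient set shows that Gaussian width is also necessary, up to logarithmic factors. Third, we obtain population convergence rates under gradient domination, and generalization bounds for deep networks in terms of the Gaussian width of their features at one input.
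\end{abstract}

\section{Introduction}
\label{sec:intro}

Gradient methods make many passes over one sample. After the first step the iterate depends on the data, and concentration at a fixed parameter no longer applies. For non-convex losses, the two standard remedies are expensive. Uniform convergence of gradients costs a factor $\sqrt p$ in the number of parameters~\cite{mbm}, unless the model has special structure such as a linear predictor~\cite{fss}. Stability bounds are dimension free, but with constant step sizes they grow exponentially in the number of steps~\cite{hrs,nhkk}.

Banerjee, Li and Zhou~\cite{blz} proposed a third route. Gradients of modern models appear to be simple, and they suggested measuring this by the Loss Gradient Gaussian Width (LGGW). Two questions remain after their work. Their generalization bound uses the width of the $n$ sample gradients stacked together, whereas their estimates for deep networks concern one sample. The former can be of order $\sqrt n$ when the latter is constant. Does the single-sample width control anything by itself? They also state that sample reuse costs only a logarithm in the number of steps. We show that this statement fails (Remark~\ref{rem:blz}). What is the true cost? We settle both questions.

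In Section~\ref{sec:gen}, we bound the generalization gap at every parameter that a gradient method can reach in time $S$. The single-sample gradient sets play two roles: they limit where the iterate can go, and they limit which displacements the loss can detect. The same Gaussian width controls both, through the majorizing measure theorem and the dual Sudakov inequality respectively.

In Section~\ref{sec:reuse}, we prove the main result. For smooth losses, the gradient error after $T$ steps is $\w\sqrt{T/n}$ times the square root of a logarithm, and gradient descent attains this rate, logarithm included. We then show that, for any prescribed shape of gradient set, the number of samples needed is essentially $T$ times its squared Gaussian width. To our knowledge, this is the first sharp characterization of sample reuse for noiseless non-convex gradient descent by the geometry of its gradients.

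In Section~\ref{sec:nn}, we apply the generalization bound to feedforward and residual networks. Proofs are in the appendices, and none relies on results from~\cite{blz}.

Notation: $c,C$ are positive universal constants that may change between occurrences. The Euclidean norm is $\|\cdot\|$ and its unit ball is $\B$. A \emph{body} is a compact convex set $K=-K$, possibly with empty interior, and $h_K(u)=\max_{\xi\in K}\langle\xi,u\rangle$. Suprema are assumed measurable, and $\tilde O$ hides logarithms.

\section{Generalization Bounds from Single-Sample Gaussian Width}
\label{sec:gen}

Let $\Theta\subset\R^p$ be convex and let $z_1,\dots,z_n$ be i.i.d.\ from $\cD$. Write $\LD(\theta)=\E_{z\sim\cD}\,\ell(\theta;z)$ and $\Ln(\theta)=\frac1n\sum_i\ell(\theta;z_i)$. The initialization $\theta_0$ is fixed independently of the sample.

\begin{defn}[{\bf Single-Sample LGGW}]
The Gaussian width of a set $A$ is $w(A)=\E\sup_{\xi\in A}\langle \xi,g\rangle$, where $g$ is a standard Gaussian vector. The single-sample LGGW at $z$ is the width of $\Xi_z=\{\nabla\ell(\theta;z):\theta\in\Theta\}$.
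\end{defn}

We allow each gradient to have an unstructured part of norm $r$.

\begin{asmp}[{\bf Small Single-Sample Width}]
\label{asmp:w}
There are $\w>0$ and $r\in[0,\w]$ such that, for every $z$, some body $K_z$ satisfies $w(K_z)\le\w$, $\Xi_z\subset K_z+r\B$, and
\begin{equation}
\label{eq:lip}
|\ell(\theta;z)-\ell(\theta';z)|\le h_{K_z}(\theta-\theta')+r\|\theta-\theta'\|\qquad(\theta,\theta'\in\Theta).
\end{equation}
\end{asmp}

For differentiable losses, \eqref{eq:lip} follows from the inclusion by the mean value theorem. At a kink, $\nabla\ell$ denotes the vector that the algorithm uses. With $r=0$ one can take the closure of $\conv(\pm\Xi_z)$, whose width is at most $2w(\Xi_z)+\sup_{\xi\in\Xi_z}\|\xi\|$. For example, gradients in a unit $L_1$ ball, in an orthonormal basis that may depend on $z$, give $\w\le\sqrt{2\log(2p)}$.

\begin{defn}[{\bf Reachable Set}]
For $S>0$, the parameters reachable in time $S$ form the random set
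\[
\Theta_S=\Theta\cap\Big(\theta_0+\frac Sn\sum_{i=1}^nK_{z_i}+Sr\B\Big),
\]
where the sums are Minkowski sums.
\end{defn}

\begin{remark}
The set $\Theta_S$ contains each $\theta\in\Theta$ of the form $\theta_0-\sum_{t,i}a_{t,i}\nabla\ell(\theta_{t,i};z_i)$ with $\theta_{t,i}\in\Theta$ and $\max_i\sum_t|a_{t,i}|\le S/n$. The coefficients and query points may depend arbitrarily on the data. For gradient descent (GD), $S=\sum_t\eta_t$. For shuffled mini-batch SGD with step size $\eta$ and $T$ steps forming whole epochs, $S=\eta T$. Clipping does not increase $S$, and momentum $\mu$ multiplies it by at most $1/(1-\mu)$. \qed
\end{remark}

\subsection{Main Result: Generalization on the Reachable Set}

Let $\Theta^B=\{\theta\in\Theta:\sup_z|\ell(\theta;z)|\le B\}$.

\begin{theo}
\label{thm:gen}
Under Assumption~\ref{asmp:w}, for any $S,B>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
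\[
\sup_{\theta\in\Theta_S\cap\Theta^B}|\LD(\theta)-\Ln(\theta)|\le C\left(\w\sqrt{\frac{BS}{n}}+r^2S+B\sqrt{\frac{\log(2/\delta)}{n}}\right).
\]
\end{theo}

\begin{remark}
The theorem needs no convexity, smoothness, gradient domination or bound on individual step sizes. Earlier analyses that localize to the possible iterates use contractive updates~\cite{pse,sachs} or convex generalized linear losses~\cite{als}. Our use of dual Sudakov is close in spirit to bounds based on Gaussian perturbations of the parameters~\cite{nbs,neu}. \qed
\end{remark}

\subsection{Proof Sketch}

Add a ghost sample $z_{n+1},\dots,z_{2n}$ and define
\[
N(u)=\Big(\frac1{2n}\sum_{i=1}^{2n}h_{K_{z_i}}(u)^2\Big)^{1/2},\qquad D(\theta,\theta')=N(\theta-\theta')+r\|\theta-\theta'\|.
\]
Let $J\ge0$ be the largest integer with $2^J\le\min\{n,\w^2/r^2\}$. The argument has three parts.
\begin{itemize}
\item We enlarge $\Theta_S$ by allowing gradients from the ghost sample. The enlarged set is symmetric in the $2n$ examples, so symmetrization applies although the set is random.
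\item The reachable set has width of order $S\w$ when $r=0$, so $k$ bits locate a point in it to Euclidean accuracy $S\w/\sqrt k$.
\item The seminorm $N$ has Gaussian mean $O(\w)$. Another $k$ bits therefore gain a second factor $\w/\sqrt k$ in the distance $D$, which controls the losses.
\end{itemize}
The next lemma carries out the last two parts at all scales at once.

\begin{lemm}
\label{lem:chain}
Fix $z_1,\dots,z_{2n}$ and $V\subset\theta_0+\frac Sn\sum_{i\le 2n}K_{z_i}+Sr\B$. There are maps $\Pi_j:V\to V$, $0\le j\le J$, such that $\Pi_j$ takes at most $2^{2^{j+1}}$ values and
\[
\sup_{\theta\in V}\sum_{j=0}^J2^jD(\theta,\Pi_j\theta)\le CS\w^2.
\]
\end{lemm}

\section{Sample Reuse in Gradient Descent}
\label{sec:reuse}

We now study the gradient error
\[
\Delta(\theta)=\|\nabla\Ln(\theta)-\nabla\LD(\theta)\|.
\]
Without smoothness, it can be of constant order at the second iterate of GD, even for convex losses~\cite{akl,livni}. Sharp bounds are available for algorithms already known to be stable~\cite{nn}. We assume smoothness but allow unstable dynamics.

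\begin{asmp}[{\bf Smoothness}]
\label{asmp:s}
For every $z$, the gradient $\nabla\ell(\cdot;z)$ exists on $\Theta$, is $\beta$-Lipschitz, and has norm at most $G$.
\end{asmp}

Let $\Theta^\circ=\{\theta:\theta+(G/\beta)\B\subset\Theta\}$, which is $\R^p$ in the unconstrained case.

\begin{theo}[{\bf Upper Bound}]
\label{thm:reuse}
Under Assumptions~\ref{asmp:w} and~\ref{asmp:s}, let $\kappa=\w\sqrt{\beta S/n}$. With probability at least $1-\delta$,
\[
\sup_{\theta\in\Theta_S\cap\Theta^\circ}\Delta(\theta)\le C\left(\kappa\sqrt{\log(e+G/\kappa)}+r\sqrt{\beta S}+G\sqrt{\frac{\log(2/\delta)}{n}}\right).
\]
\end{theo}

For $T$ steps of size $1/\beta$ we have $\kappa=\w\sqrt{T/n}$. Treating the gradient only as a Lipschitz map on a set of width $S\w$ would give a bound linear in $T$. The square root comes from the following inequality, which uses that the map is a gradient.

\begin{lemm}
\label{lem:holder}
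Under Assumptions~\ref{asmp:w} and~\ref{asmp:s}, for all $z$ and $\theta,\theta'\in\Theta^\circ$,
\[
\|\nabla\ell(\theta;z)-\nabla\ell(\theta';z)\|^2\le4\beta\big(h_{K_z}(\theta-\theta')+r\|\theta-\theta'\|\big).
\]
\end{lemm}

\paragraph{Optimality of the Rates.} A \emph{problem} is a distribution together with a loss on all of $\R^p$. In the next two theorems, $\theta_0=0$ and $\theta_{t+1}=\theta_t-\nabla\Ln(\theta_t)$.

\begin{theo}[{\bf Matching Lower Bounds}]
\label{thm:lower}
Let $n\ge2$, $\w\ge1$, $T\ge C\log^2n$ and $\kappa=\w\sqrt{T/n}$. There is a problem with a nonnegative loss and $p\le Cn$, satisfying Assumptions~\ref{asmp:w} and~\ref{asmp:s} with $r=0$ and $G=\beta=1$, such that
\[
\E\,\Delta(\theta_T)\ge c\min\big\{1,\kappa\sqrt{\log(e+1/\kappa)}\big\}.
\]
There is another such problem in which $\sup_z|\ell(\theta_T;z)|\le1$ always holds and $\E[\LD(\theta_T)-\Ln(\theta_T)]\ge c\min\{1,\kappa\}$.
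\end{theo}

In this range, Theorems~\ref{thm:gen} and~\ref{thm:reuse} are thus sharp up to universal constants, already for the last iterate of GD.

\begin{remark}
\label{rem:blz}
For a fixed initialization and bounded gradients, the sample reuse theorem in~\cite[Section 3]{blz} asserts that $\max_{t\le T}\Delta(\theta_t)=O\big((\log p+\sqrt{\log(T/\delta)})/\sqrt n\big)$ with high probability. Theorem~\ref{thm:lower} with $\w=1$ and $T=n$ contradicts this for large $n$. The proof there applies a concentration inequality for fixed $\theta$ to the data-dependent iterate $\theta_t$. \qed
\end{remark}

\paragraph{Necessity of Gaussian Width.} Theorem~\ref{thm:lower} leaves open whether some shapes of gradient set behave much better than their width suggests. For a body $K\subset\B$, define its width at resolution $r$ by
\[
w_r(K)=\inf\{w(K'):K'\text{ is a body and }K\subset K'+r\B\}.
\]
Let $\mathcal P(K,T)$ be the class of problems, in any dimension, that have $1$-Lipschitz gradients and in which each $\Xi_z$ lies within distance $1/T$ of an image of $K\times[-1,1]$ under a linear isometry. The isometry may depend on $z$.

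\begin{theo}[{\bf Every Shape}]
\label{thm:shape}
Let $K\subset\B$ be any body and let $n\ge2$.
\begin{enumerate}
\item[(a)] Let $\epsilon\in(0,1)$. If $T\ge C/\epsilon^2$ and $n\ge C\epsilon^{-2}\log(2/\epsilon)\,T\big(1+w_{c\epsilon/\sqrt T}(K)\big)^2$, then every problem in $\mathcal P(K,T)$ has $\E\max_{t\le T}\Delta(\theta_t)\le\epsilon$.
\item[(b)] If $T\ge C\log n$ and $n\le c\,T\,w_{C/\sqrt T}(K)^2/\log^3(nT)$, then some problem in $\mathcal P(K,T)$ has $\E\,\Delta(\theta_T)\ge c$.
\end{enumerate}
\end{theo}

At a small constant accuracy, the sample cost of $T$ steps is therefore $T\,w_{1/\sqrt T}(K)^2$ whenever this width is at least one, up to logarithms and constants in the resolution.

\paragraph{Population Convergence.} As in~\cite{fss,blz}, the risk $\LD$ is \emph{$(\alpha,\bar c)$-gradient dominated} if $\LD(\theta)-\inf\LD\le\bar c\,\|\nabla\LD(\theta)\|^\alpha$ for all $\theta$. The case $\alpha=2$ is the Polyak--\L ojasiewicz (PL) condition.

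\begin{theo}
\label{thm:opt}
Let Assumptions~\ref{asmp:w} and~\ref{asmp:s} hold with $\Theta=\R^p$ and $r=0$, and let $\LD$ be bounded below. Run GD for $T$ steps of size $1/\beta$. Put $e_t=\LD(\theta_t)-\inf\LD$ and $\epsilon^2=C\w^2T\log(2n/\delta)/n$. With probability at least $1-\delta$,
\[
\frac1T\sum_{t<T}\|\nabla\LD(\theta_t)\|^2\le\frac{2\beta e_0}{T}+\epsilon^2.
\]
On the same event, $(\alpha,\bar c)$-gradient domination implies
\[
e_T\le\bar c(\sqrt2\epsilon)^\alpha+\frac{\epsilon^2}{2\beta}+\begin{cases}e_0\exp(-T/(4\beta\bar c)),&\alpha=2,\\ 4\beta\bar c^2/T,&\alpha=1.\end{cases}
\]
\end{theo}

\begin{remark}
Treat $\beta,e_0,\bar c$ as constants, let $n\ge\w^2$, and optimize $T$. The average squared population gradient is $\tilde O(\w/\sqrt n)$. The excess risk is $\tilde O(\w^2/n)$ under PL and $\tilde O((\w^2/n)^{1/3})$ for $\alpha=1$. The empirical risk need not be gradient dominated. \qed
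\end{remark}

\section{Generalization Bounds for Neural Networks}
\label{sec:nn}

We use the models of~\cite{blz} with $L$ hidden layers of width $m$. Let $\alpha^{(0)}=\x$ with $\|\x\|\le1$, let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, and let $f(\theta;\x)=v^\top\alpha^{(L)}$. Feedforward networks (FFNs) and residual networks (ResNets) are defined respectively by
\[
\alpha^{(l)}=\phi\Big(\frac{W^{(l)}\alpha^{(l-1)}}{\sqrt m}\Big),\qquad
\alpha^{(l)}=\alpha^{(l-1)}+\phi\Big(\frac{W^{(l)}\alpha^{(l-1)}}{L\sqrt m}\Big).
\]
Let $\Theta$ be a convex set on which $\|W^{(l)}\|_{\rm op}\le\gamma\sqrt m$ and $\|v\|\le\mu$, such as a spectral norm ball around the initialization. The featurizer set is $A(\x)=\{\alpha^{(L)}:\theta\in\Theta\}$. Put $w_{\rm feat}=\sup_\x w(A(\x)\cup-A(\x))$.

\begin{theo}
\label{thm:nn}
Suppose that, for each label, the loss is a $1$-Lipschitz function of $f(\theta;\x)$ and is bounded by $B$ in absolute value on $\Theta$. Then Assumption~\ref{asmp:w} holds with $r=0$ and
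\[
\w=w_{\rm feat}+2\mu L\gamma^{L-1}\quad\text{for FFNs},\qquad \w=w_{\rm feat}+2\mu e^{\gamma}\quad\text{for ResNets}.
\]
Consequently, with probability at least $1-\delta$, every $\theta\in\Theta_S$ has $|\LD(\theta)-\Ln(\theta)|\le C\w\sqrt{BS/n}+CB\sqrt{\log(2/\delta)/n}$.
\end{theo}

\begin{remark}
Width estimates of this form are due to~\cite[Section 4]{blz}. We give a short direct proof that also verifies \eqref{eq:lip} for ReLU. The new conclusion is that the featurizer width at one input controls generalization, for any run that stays in $\Theta$. \qed
\end{remark}

\section{Conclusions}

The Gaussian width of one example's gradients determines, in the worst case, how long a sample can be reused: about $n/\w^2$ steps for normalized smooth losses. This supports the geometric proposal of~\cite{blz}, removes the need for alignment between examples, and identifies the correct dependence on training time. The assumption concerns gradients throughout a convex region fixed before sampling. Certifying it from the gradients observed along one training run is a separate question, which we have not addressed.

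\appendix

\section{Generalization: Proofs for Section~\ref{sec:gen}}

We use two classical results.
\begin{itemize}
\item \emph{Majorizing measure theorem}~\cite{tala}. Every bounded $A\subset\R^p$ has partitions $\mathcal A_j$, $j\ge0$, into at most $2^{2^j}$ cells, such that $\sum_j2^{j/2}\diam\mathcal A_j(a)\le Cw(A)$ for all $a\in A$. Here $\mathcal A_j(a)$ is the cell containing $a$.
\item \emph{Dual Sudakov inequality}~\cite{ptj}. For any seminorm $N$ and $k\ge1$, the ball $\B$ can be covered by at most $2^k$ sets of $N$-diameter at most $C\,\E N(g)/\sqrt k$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
A body $K$ contains the segment $[-\xi,\xi]$ for each $\xi\in K$, so its radius is at most $\sqrt{\pi/2}\,w(K)$. The Gaussian Poincar\'e inequality then gives $\E h_K(g)^2\le(1+\pi/2)w(K)^2$. Hence $\E N(g)\le2\w$.

The set $A=\frac Sn\sum_{i\le2n}K_{z_i}$ has $w(A)\le2S\w$. For $\theta\in V$, choose $a(\theta)\in A$ within distance $Sr$ of $\theta-\theta_0$. Partition $V$ according to the cell $\mathcal A_j(a(\theta))$. The part containing $\theta$ has Euclidean diameter at most
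\[
b_j(\theta)=\diam\mathcal A_j(a(\theta))+2Sr.
\]
Since $r2^{J/2}\le\w$, we have $\sum_{j\le J}2^{j/2}b_j(\theta)\le CS\w$.

Apply dual Sudakov with $k=2^j$ to a ball of radius $b_j$ containing each part. This splits the part into at most $2^{2^j}$ pieces of $N$-diameter at most $C\w2^{-j/2}b_j$. Their $D$-diameter obeys the same bound, because $r\le\w2^{-j/2}$. Let $\Pi_j$ send each piece to one of its points. Then
\[
\sum_{j\le J}2^jD(\theta,\Pi_j\theta)\le C\w\sum_{j\le J}2^{j/2}b_j(\theta)\le CS\w^2.\qedhere
\]
\end{proof}

Write $D_j=D(\theta,\Pi_j\theta)$. By Lemma~\ref{lem:chain} and the choice of $J$,
\begin{equation}
\label{eq:Dj}
D_j\le CS\w^22^{-j},\qquad D_J\le CS(\w^2/n+r^2).
\end{equation}
The next lemma is standard symmetrization and chaining, arranged for our random index set.

\begin{lemm}
\label{lem:sym}
Fix $\Theta'\subset\Theta$, and let $\varphi_\theta(z)$, $\theta\in\Theta'$, be Euclidean vectors of norm at most $A$. Given $z_1,\dots,z_{2n}$, let
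\[
V=\Theta'\cap\Big(\theta_0+\frac Sn\sum_{i\le2n}K_{z_i}+Sr\B\Big),\qquad
t_j(\theta)^2=\frac1{2n}\sum_{i\le2n}\|\varphi_\theta(z_i)-\varphi_{\Pi_j\theta}(z_i)\|^2,
\]
with $\Pi_j$ from Lemma~\ref{lem:chain}. Suppose that $n^{-1/2}\sum_{j\le J}2^{j/2}t_j(\theta)+t_J(\theta)\le\Gamma$ for all double samples and all $\theta\in V$. Then, with probability at least $1-\delta$,
\[
X:=\sup_{\theta\in\Theta'\cap\Theta_S}\Big\|\frac1n\sum_{i\le n}\varphi_\theta(z_i)-\E_z\varphi_\theta(z)\Big\|\le C\Gamma+CA\sqrt{\frac{\log(2/\delta)}n}.
\]
\end{lemm}

\begin{proof}
Empty suprema are zero. Put $U_i(\theta)=\varphi_\theta(z_i)-\varphi_\theta(z_{n+i})$ and $Y=\sup_{\theta\in V}\|\frac1n\sum_{i\le n}\varepsilon_iU_i(\theta)\|$, with independent uniform signs $\varepsilon_i$. The set $V$ contains $\Theta'\cap\Theta_S$ and is unchanged by swapping $z_i$ with $z_{n+i}$. Jensen's inequality and random swaps therefore give $\E e^{\lambda X}\le\E e^{\lambda Y}$ for $\lambda>0$.

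Condition on the double sample. For fixed vectors $u_i$, the bounded differences inequality gives
\[
\Pr\Big\{\Big\|\sum_i\varepsilon_iu_i\Big\|>(1+t)\Big(\sum_i\|u_i\|^2\Big)^{1/2}\Big\}\le e^{-t^2/2}.
\]
Consider the tuples $u=U(\Pi_0\theta)$ at level $0$ and $u=U(\Pi_j\theta)-U(\Pi_{j-1}\theta)$ at level $1\le j\le J$. Level $j$ has at most $2^{2^{j+2}}$ tuples. Let $Z$ be the smallest number such that $\|\sum_i\varepsilon_iu_i\|\le Z2^{j/2}(\sum_i\|u_i\|^2)^{1/2}$ for all of them. Then $\Pr(Z>1+t)\le\sum_j2^{2^{j+2}}e^{-t^22^{j-1}}$, so $\E Z\le C$.

Telescope along $\Pi_0\theta,\dots,\Pi_J\theta$, and bound the contribution of $U(\theta)-U(\Pi_J\theta)$ by $2t_J(\theta)$ using Cauchy--Schwarz. This gives $\E_\varepsilon Y\le C(\Gamma+A/\sqrt n)$. Changing one sign changes $Y$ by at most $4A/n$, so
\[
\E e^{\lambda Y}\le\exp\big(C\lambda(\Gamma+A/\sqrt n)+2\lambda^2A^2/n\big).
\]
A Chernoff bound completes the proof.
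\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Apply Lemma~\ref{lem:sym} to $\varphi_\theta=\ell(\theta;\cdot)$ on $\Theta'=\Theta^B$. By \eqref{eq:lip}, $t_j\le\min\{2B,D_j\}$. Splitting the sum at $2^j=S\w^2/B$ and using \eqref{eq:Dj} gives $\sum_j2^{j/2}t_j\le C\w\sqrt{BS}$. Also
\[
t_J\le C\min\{B,S\w^2/n\}+CSr^2\le C\w\sqrt{BS/n}+CSr^2.\qedhere
\]
\end{proof}

\section{Sample Reuse: Proofs for Section~\ref{sec:reuse}}

\subsection{Upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:holder}]
We use Landau's interpolation argument. Write $\nabla\ell(\theta;z)-\nabla\ell(\theta';z)=au$ with $\|u\|=1$ and $0\le a\le2G$. For $|t|\le a/(2\beta)\le G/\beta$, put $q(t)=\ell(\theta+tu;z)-\ell(\theta'+tu;z)$. By \eqref{eq:lip}, $|q(t)|\le h_{K_z}(\theta-\theta')+r\|\theta-\theta'\|$. By smoothness, $q'(t)\ge a-2\beta|t|$. Integrating over the interval gives $a^2/(2\beta)\le2\sup|q|$.
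\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reuse}]
Apply Lemma~\ref{lem:sym} to $\varphi_\theta=\nabla\ell(\theta;\cdot)$ on $\Theta'=\Theta^\circ$. By Lemma~\ref{lem:holder}, $t_j\le\min\{2G,2\sqrt{\beta D_j}\}$. The levels with $2^j\le\beta S\w^2/G^2$ contribute at most $C\w\sqrt{\beta S}$ to $\sum_j2^{j/2}t_j$. Since $2^J\le n$, at most $C\log(e+G/\kappa)$ levels remain. By Cauchy--Schwarz and Lemma~\ref{lem:chain}, they contribute at most
\[
C\Big(\log(e+G/\kappa)\,\beta\sum_{j\le J}2^jD_j\Big)^{1/2}\le C\w\sqrt{\beta S\log(e+G/\kappa)}.
\]
Finally, $t_J\le C(\kappa+r\sqrt{\beta S})$ by \eqref{eq:Dj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}(a)]
Let $r_0=c\epsilon/\sqrt T$. Assumptions~\ref{asmp:w} and~\ref{asmp:s} hold with $\w=w_{r_0}(K)+2$, $r=r_0+1/T$, $G=3$ and $\beta=1$. Integrating the tail bound of Theorem~\ref{thm:reuse} with $S=T$ gives
\[
\E\max_{t\le T}\Delta(\theta_t)\le C\big(\kappa\sqrt{\log(e+3/\kappa)}+c\epsilon+T^{-1/2}+n^{-1/2}\big).
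\]
This is at most $\epsilon$ under the stated conditions.
\end{proof}

\subsection{A construction for the lower bounds}

The losses below make GD write information about the sample into a codeword. A second term reads the codeword, and it vanishes on average over the sample but not over the population. Separated codebooks were used for lower bounds in~\cite{feldman}, and storing the sample in the iterate was used in~\cite{ssk}. Here we must do both with smooth losses and prescribed gradient sets.

Fix integers $n,T\ge2$ and $q,k,M\ge1$, and reals $\eta,\rho\in(0,1]$. Put $\lambda=\eta/(nT)$ and $a_i=2^{1-i}$. For each level $i\in[M]$, suppose that we are given:
\begin{itemize}
\item a finite set $\Sigma_i\subset[-1,1]^k$ of \emph{tests} $\sigma$, each with coordinate mean $\bar\sigma\ge0$;
\item a rule assigning to each probability vector $\pi$ on $[k]$ a test $\sigma_i(\pi)\in\Sigma_i$ with $\langle\sigma_i(\pi),\pi\rangle=0$;
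\item \emph{codewords} $c_{i,\sigma}\in\R^{d_i}$, $\sigma\in\Sigma_i$, of norm $\rho a_i$ and pairwise distances at least $\rho a_i/8$.
\end{itemize}
Regard the codewords as vectors in $\mathcal Y=\bigoplus_i\R^{d_i}$, and let $K_*=\conv\{\pm c_{i,\sigma}:i\in[M],\sigma\in\Sigma_i\}$.

Let $\cD$ be uniform on the pairs $(b,j)\in[q]\times[k]$. For each group $b$, let $v_b\in\mathbb Z_{\ge0}^k$ count the occurrences of $(b,1),\dots,(b,k)$ in the sample. Put $n_b=\|v_b\|_1$, and $\pi_b=v_b/n_b$ when $n_b>0$. With $C_0=2^{14}$, call the group \emph{large} if
\begin{equation}
\label{eq:large}
\eta Tn_b/n\ge C_0\big(\log(1/\lambda)+M/\rho^2\big).
\end{equation}

\begin{prop}
\label{prop:con}
There is a nonnegative loss $F$ with $C$-Lipschitz gradient in $\theta=(s,(x_b,y_b)_{b\le q})\in\R\times(\R^k\times\mathcal Y)^q$ that has the following properties.
\begin{enumerate}
\item[(i)] The gradient of $F(\cdot;(b,j))$ is supported on the coordinates $(s,x_b,y_b)$ and lies in
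\[
[-C,C]\times\big([-1,1]\,e_j/T+C\lambda\B\big)\times CK_*.
\]
\item[(ii)] GD on $F$ from $0$ with step size $\eta$ satisfies $\Delta(\theta_T)\ge\frac1q\sum_{b\text{ large}}\sum_{i\le M}a_i\bar\sigma_i(\pi_b)$.
\item[(iii)] If $q=M=1$ and the group is large, then $\LD(\theta_T)-\Ln(\theta_T)\ge\bar\sigma_1(\pi_1)$ and $\sup_zF(\theta_T;z)\le C(1+\rho^2\eta T)$.
\end{enumerate}
The constant $C$ is independent of all the parameters, including $\eta$.
\end{prop}

\begin{proof}
\emph{Step 1: a distance adapted to $K_*$.} For a body $K$, let
\[
H_K(y)=\max_{\xi\in K}\big\{\langle\xi,y\rangle-\tfrac12\|\xi\|^2\big\}=\min_{y'}\big\{h_K(y')+\tfrac12\|y-y'\|^2\big\}.
\]
Its gradient is the Euclidean projection of $y$ onto $K$. The function $H=H_{K_*}$ is convex, even and nonnegative, and $H(ty)\le t^2H(y)$ for $t\ge1$. Hence $H(y+y')\le H(y)/t+H(y')/(1-t)$ for $0<t<1$. Optimizing over $t$ shows that $d(y,y')=\sqrt{H(y-y')}$ is a pseudometric.

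For a nonempty convex set $P$, the function $E_P(y)=d(y,P)^2$ is the Moreau envelope of the convex function $y\mapsto\inf_{y'\in P}h_{K_*}(y-y')$. It is therefore convex and nonnegative with $1$-Lipschitz gradient, and it is $1$-Lipschitz with respect to $h_{K_*}$. Thus
\begin{equation}
\label{eq:EP}
\nabla E_P\in K_*,\qquad\|\nabla E_P\|^2\le2E_P.
\end{equation}

Write $y^{(l)}$ for the component of $y$ in $\R^{d_l}$, and put $t_*=2^{13}/\rho^2$. Suppose $y^{(l)}=tc$ and $y'^{(l)}=t'c'$ for distinct level-$l$ codewords $c,c'$, with $t\ge t_*$ and $t'\ge0$. Choosing $\xi=(c-c')/2$ gives
\begin{equation}
\label{eq:sep}
d(y,y')^2\ge\tfrac14(t+t')\|c-c'\|^2-\tfrac12\rho^2a_l^2\ge25a_l^2.
\end{equation}

\emph{Step 2: reading a codeword.} Fix a smooth $\zeta:\R\to[0,1]$ equal to $1$ on $(-\infty,1/10]$ and to $0$ on $[1/9,\infty)$. A \emph{node} of level $i$ is a tuple $\nu=(\sigma_1,\dots,\sigma_i)\in\Sigma_1\times\dots\times\Sigma_i$. Define
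\[
Q_\nu=\{y:y^{(l)}\in[t_*,\infty)\,c_{l,\sigma_l}\text{ for all }l\le i\},\quad
P_\nu=\{y:d(y,Q_\nu)\le a_i\},\quad
\chi_\nu=\zeta(E_{P_\nu}/a_i^2).
\]
Both sets are convex. The function $\chi_\nu$ equals $1$ on a neighborhood of $P_\nu$, and its closed support lies in $\{d(\cdot,Q_\nu)\le2a_i\}$. By \eqref{eq:sep}, distinct nodes of one level have disjoint supports. Since $2a_{i+1}=a_i$, the support of each child of $\nu$ lies in $P_\nu$. So the nodes whose supports contain a given point form a chain, and all but the deepest have $\chi_\nu=1$ near that point.

Fix a smooth $\psi$ equal to $1+s$ on $[-1,1]$ and constant on each of $(-\infty,-2]$ and $[2,\infty)$. For $j\in[k]$, set
\[
R_j(s,y)=\sum_{i\le M}\ \sum_{\nu=(\sigma_1,\dots,\sigma_i)}\sigma_i[j]\,a_i^2\,\psi(s/a_i)\,\chi_\nu(y).
\]
Near any point, $R_j$ is the term of the deepest node plus a function of $s$ alone. That function has first derivative at most $C\sum_ia_i\le C$ in absolute value. Its second derivative is bounded by $C$, because the sets $\{a_i<|s|<2a_i\}$ are disjoint. For the deepest term, \eqref{eq:EP} gives $\|\nabla E_{P_\nu}\|\le a_i$ on its support. By the product rule, this term has $s$-derivative in $[-C,C]$, $y$-gradient in $CK_*$, and $C$-Lipschitz gradient. These three bounds therefore hold for $R_j$ everywhere.

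\emph{Step 3: writing a codeword.} Let $c(\pi)=\frac1M\sum_ic_{i,\sigma_i(\pi)}$ and $K_0=\conv\{\pm c(\pi)\}\subset K_*$. All the vectors $c(\pi)$ have the same norm, so
\[
\nabla H_{K_0}(u\,c(\pi))=\min\{u,1\}\,c(\pi)\qquad(u\ge0).
\]
Define
\begin{align*}
\Phi(x,y)&=\sum_{v\in\mathbb Z_{\ge0}^k\setminus\{0\}}\zeta(\|x/\lambda-v\|^2)\,\tanh\big\langle c(v/\|v\|_1),y\big\rangle,\\
F(\theta;(b,j))&=-x_b[j]/T-\lambda^2\Phi(x_b,y_b)-H_{K_0}(y_b)+R_j(s,y_b).
\end{align*}
The summands of $\Phi$ have disjoint supports. Hence $\lambda^2\Phi$ has Hessian norm at most $C$, $x$-gradient norm at most $C\lambda$, and $y$-gradient in $K_*$. Together with Step 2, this proves smoothness and (i).

\emph{Step 4: the trajectory.} Blocks with $n_b=0$ stay at zero. We claim that at time $t$ we have $s=0$ and, for the other blocks,
\[
x_b=t\lambda v_b,\qquad y_b=u_{b,t}\,c(\pi_b)\quad\text{with }u_{b,t}\ge0.
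\]
This holds at $t=0$. Suppose it holds at time $t$. By \eqref{eq:sep}, $\chi_\nu$ vanishes near $y_b$ unless $\nu$ is a prefix of $(\sigma_1(\pi_b),\dots,\sigma_M(\pi_b))$. The term of each such prefix enters the empirical risk with coefficient $\langle\sigma_i(\pi_b),v_b\rangle/n=0$. So the terms $R_j$ contribute nothing to the empirical risk near $\theta_t$. Also, $\Phi$ is locally constant in $x$ at points of $\lambda\mathbb Z^k$. This proves the claim at time $t+1$.

Dropping the index $b$ and writing $\tau=\eta n_b/n\le1$, we obtain $u_0=u_1=0$ and
\[
u_{t+1}=u_t+\tau\big(\lambda^2\operatorname{sech}^2(u_t\|c(\pi_b)\|^2)+\min\{u_t,1\}\big)\qquad(t\ge1).
\]
Thus $u_t\le2\eta t$ and $u_2=\tau\lambda^2\ge\lambda^3$. Until it reaches $1$, the sequence grows by a factor of at least $1+\tau\ge e^{\tau/2}$ per step. Afterwards it grows by at least $\tau$ per step. For a large group, \eqref{eq:large} gives
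\[
u_T\ge\tau T-2-6\log(1/\lambda)\ge Mt_*.
\]
Hence $\chi_\nu(y_b)=1$ at time $T$ for every prefix $\nu$.

At $\theta_T$, the empirical $s$-derivative is zero. The population $s$-derivative is $\frac1q\sum_b\sum_\nu a_i\bar\sigma_i\chi_\nu(y_b)$, and all its terms are nonnegative. This proves (ii).

In (iii), the terms $R_j$ contribute $\bar\sigma_1(\pi_1)$ to the gap. The linear term contributes $\lambda(\|v_1\|^2/n-n/k)\ge0$, and the other terms do not depend on $z$. Along the trajectory, $x_1[j]/T\le1$, $|R_j|\le C$ and $H_{K_0}(y_1)\le\rho^2u_t\le2\rho^2\eta T$. This gives the bound on $|F|$.

Finally, we make the loss nonnegative. Let $A$ be the maximum of $|F(\theta_t;z)|$ over all samples, all $t\le T$ and all $z$. Compose $F$ with a smooth $\varrho\ge0$ such that $0\le\varrho'\le1$, $|\varrho''|\le1$, and $\varrho(u)=u+A+3$ for $u\ge-A-1$. The trajectory is unchanged and all the conclusions persist.
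\end{proof}

In both applications we take $\ell=\eta F$, where $\eta$ is a sufficiently small universal constant fixed before the constants in the theorems. Then $\ell$ has $G,\beta\le1$, and GD on $\ell$ with unit steps is GD on $F$ with step size $\eta$.

\subsection{Matching lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $q=1$. If $\kappa>1/2$, set $M=1$ and $k_1=n$. Otherwise set $k_1=\lceil\w^2T/M\rceil$, with $M=\lfloor\log_2(1/\kappa)\rfloor$ for the gradient claim and $M=1$ for the loss claim. Put $k_i=4^{i-1}k_1$ and $k=k_M$. In all cases,
\[
M\le2\log n,\qquad 2\le k_i\le n,\qquad Mk_1\le4\w^2T.
\]
Take $\rho^2=2C_0M/(\eta T)$. Since $T\ge C\log^2n$, we have $\rho\le1$ and the single group is large.

At level $i$, split $[k]$ into $k_i$ equal cells. If $n\pi$ is an integer vector, let $U$ be the union of the cells with $\pi$-mass below $1/k_i$, and put $\sigma_i(\pi)=\mathbf 1_U-\pi(U)\mathbf 1$. Otherwise put $\sigma_i(\pi)=0$. These tests satisfy the requirements, and there are at most $2^{k_i}(n+1)$ of them. By the volume bound for packings of the sphere, codewords exist with $d_i\le C(k_i+\log n)$. In particular $p\le Cn$.

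The mean $\bar\sigma_i(\pi_1)$ is half the $L_1$ distance between the empirical and uniform distributions on the cells. Each cell count is binomial with variance $V\ge n/(2k_i)\ge1/2$ and fourth central moment at most $3V^2+V\le5V^2$. By H\"older's inequality, its mean absolute deviation is at least $\sqrt{V/5}$. Therefore
\begin{equation}
\label{eq:tv}
\E\,\bar\sigma_i(\pi_1)\ge c\sqrt{k_i/n}.
\end{equation}

For standard Gaussian vectors $g_i\in\R^{d_i}$ we have $\E(\|g_i\|-\sqrt{d_i})_+\le1$. Hence
\[
w(K_*)\le\E\max_i\rho a_i\|g_i\|\le\max_i\rho a_i\sqrt{d_i}+2\rho\le C\rho\sqrt{k_1+\log n}\le C\w/\sqrt\eta.
\]
Since $\lambda\sqrt k\le1$, property (i) places each gradient set of $\ell=\eta F$ in a body of width at most $C\sqrt\eta\,\w\le\w$.

By (ii) and \eqref{eq:tv},
\[
\E\,\Delta(\theta_T)\ge c\eta\sum_{i\le M}a_i\sqrt{k_i/n}=c\eta M\sqrt{k_1/n}.
\]
This equals $c\eta$ if $\kappa>1/2$ and is at least $c\eta\kappa\sqrt M$ otherwise, which proves the gradient claim. For $M=1$, property (iii) and \eqref{eq:tv} give an expected gap of at least $c\eta\min\{1,\kappa\}$, and $\ell(\theta_T;z)\le C\eta(1+2C_0)\le1$.
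\end{proof}

\subsection{Lower bound for every shape}

For a body $K\subset\B$, let $P(\rho)$ be the largest size of a subset of $\{\xi\in K:\|\xi\|=\rho\}$ with pairwise distances at least $\rho/8$. By symmetry, $P(\rho)$ is zero or at least two. We need a variant of the standard reverse Sudakov inequality.

\begin{lemm}
\label{lem:pack}
If $w_r(K)>0$, there is $\rho\in[r/4,1]$ with $P(\rho)\ge2$ and $\rho\sqrt{\log P(\rho)}\ge c\,w_r(K)/\log(4/r)$.
\end{lemm}

\begin{proof}
Let $\Lambda$ be the supremum of $\rho\sqrt{\log P(\rho)}$ over $\rho\ge r/4$ with $P(\rho)\ge2$. Let $\mathcal N(t)$ be the least number of sets of diameter at most $t$ that cover $K$.

Put $\rho=t/4$. A point of $K\cap t\B$ either has norm at most $\rho$, or equals $u\xi$ with $u\in[1,4]$, $\xi\in K$ and $\|\xi\|=\rho$. In the second case, round $u$ to an integer and $\xi$ to a point of a maximal packing. The error is at most $\rho/2+4\rho/8=\rho$. So $K\cap t\B$ is covered by $1+4P(t/4)$ sets of diameter $t/2$.

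Any subset of $K$ of diameter at most $2t$ lies in a translate of $2(K\cap t\B)$. Thus $\mathcal N(t)\le(1+4P(t/4))\,\mathcal N(2t)$. Iterating gives $\log\mathcal N(t)\le C\Lambda^2/t^2$ for $t\ge r$.

Choose an $r$-net $A\subset K$ with $|A|\le\mathcal N(r)$. The hypothesis implies $r<1$ and $\mathcal N(r)\ge2$. Dudley's entropy bound~\cite{tala} now gives
\[
w_r(K)\le w(\conv(\pm A))\le C\int_0^2\sqrt{\log\mathcal N(\max\{t,r\})}\,dt\le C\Lambda\log(4/r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}(b)]
Let $r=C_1/\sqrt T$ for a large constant $C_1$, and let $\omega=w_r(K)$, which is positive by hypothesis. Take $\rho$ from Lemma~\ref{lem:pack} and put $k'=\lfloor\log_2P(\rho)\rfloor\ge1$. Then $\rho^2k'\ge c\,\omega^2/\log^2T$.

Apply Proposition~\ref{prop:con} with $M=1$, $k=2k'$, $q=\lceil n/k'\rceil$, and
\[
\sigma_1(\pi)[j]=\mathbf 1\{j\le k',\ \pi[j]=0\}.
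\]
There are at most $2^{k'}\le P(\rho)$ tests, so the codewords can be chosen in $K$. By (i), the problem with loss $\ell=\eta F$ belongs to $\mathcal P(K,T)$.

Using $q\le1+n/k'$, we get
\[
q\big(\log(1/\lambda)+\rho^{-2}\big)\le\log(nT/\eta)+\frac{16T}{C_1^2}+\frac{Cn\log^3(nT)}{\omega^2}\le\frac{\eta T}{4C_0},
\]
provided the constants in the hypotheses are chosen suitably. So every group with $n_b\ge n/(4q)$ is large.

Since $qk\ge2n$, the example $(1,1)$ is absent from the sample with probability at least $1/2$. Given this event, $n_1$ is binomial with mean $n(k-1)/(qk-1)\ge n/(2q)\ge1/2$. By the Paley--Zygmund inequality, it is at least half its mean with probability at least $1/12$. Property (ii) and symmetry give
\[
\E\,\Delta(\theta_T)\ge\frac\eta2\Pr\{(1,1)\text{ is absent and group $1$ is large}\}\ge\frac{\eta}{48}.\qedhere
\]
\end{proof}

\subsection{Population convergence}

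\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Each $K_z$ has radius at most $2\w$, so we may take $G=2\w$. Theorem~\ref{thm:reuse} gives $\max_{t\le T}\Delta(\theta_t)\le\epsilon$ with probability at least $1-\delta$. On this event, smoothness of $\LD$ yields
\[
e_{t+1}\le e_t-\frac{\|\nabla\LD(\theta_t)\|^2}{2\beta}+\frac{\epsilon^2}{2\beta}.
\]
Summing proves the first claim.

Let $e_*=\bar c(\sqrt2\epsilon)^\alpha$. If $e_t>e_*$, gradient domination gives $e_{t+1}\le e_t-(e_t/\bar c)^{2/\alpha}/(4\beta)$. If $e_t\le e_*$, then $e_{t+1}\le e_*+\epsilon^2/(2\beta)$. So once $e_t\le e_*$, all later values are at most $e_*+\epsilon^2/(2\beta)$. If this never happens, the first recursion holds throughout. For $\alpha=2$ it gives the stated geometric decay, and for $\alpha=1$ it gives $1/e_{t+1}\ge1/e_t+1/(4\beta\bar c^2)$.
\end{proof}

\section{Neural Networks: Proofs for Section~\ref{sec:nn}}

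\begin{proof}[Proof of Theorem~\ref{thm:nn}]
Fix $\x$ and $\theta,\tilde\theta\in\Theta$. For FFNs, the divided differences of $\phi$ form diagonal matrices $Q_l$ with $\|Q_l\|_{\rm op}\le1$ and
\[
\alpha^{(l)}-\tilde\alpha^{(l)}=\frac{Q_l}{\sqrt m}\Big((W^{(l)}-\tilde W^{(l)})\alpha^{(l-1)}+\tilde W^{(l)}(\alpha^{(l-1)}-\tilde\alpha^{(l-1)})\Big).
\]
Unrolling this recursion gives
\[
f(\theta;\x)-f(\tilde\theta;\x)=\langle v-\tilde v,\alpha^{(L)}\rangle+\frac1{\sqrt m}\sum_{l=1}^Lb_l^\top(W^{(l)}-\tilde W^{(l)})\alpha^{(l-1)},
\]
where $\|b_l\|\le\mu\gamma^{L-l}$ and $\|\alpha^{(l-1)}\|\le\gamma^{l-1}$. The gradient of $f$ computed by backpropagation likewise has blocks $\alpha^{(L)}$ and $b_l(\alpha^{(l-1)})^\top/\sqrt m$, with the same bounds.

Let $K_z$ be the product of the closure of $\conv(\pm A(\x))$ with one factor for each layer. That factor is the convex hull of the matrices $ba^\top/\sqrt m$ with $\|b\|\|a\|\le\mu\gamma^{L-1}$, where $a$ is parallel to $\x$ in the first layer. Since the loss is $1$-Lipschitz in $f$, the body $K_z$ contains $\Xi_z$ and \eqref{eq:lip} holds.

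An $m\times m$ standard Gaussian matrix has expected operator norm at most $2\sqrt m$, and a standard Gaussian vector in $\R^m$ has expected norm at most $\sqrt m$. So each layer's factor has width at most $2\mu\gamma^{L-1}$. Widths add over products, which proves the FFN bound.

For ResNets, the same identity holds with $1/(L\sqrt m)$ in place of $1/\sqrt m$ and with $\|b_l\|\|\alpha^{(l-1)}\|\le\mu(1+\gamma/L)^{L-1}\le\mu e^\gamma$. Each layer then contributes at most $2\mu e^\gamma/L$. The generalization bound follows from Theorem~\ref{thm:gen}.
\end{proof}

\end{document}
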